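# Reconstructing Strings from Very Noisy Traces: The Cost of Bit Flips under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A uniformly random string of $n$ bits is sent repeatedly over a known channel that inserts and deletes bits at rate $q\le 1/2$ and flips bits with probability $p<1/2$. Kannan and McGregor (2005) showed that any constant $p$ can be tolerated when $q=O(1/\log^2 n)$. We ask what this tolerance costs as $\rho=1-2p$ tends to zero. With flips alone, $O(\rho^{-2}\log n)$ traces suffice. With insertions and deletions, we show that the number of traces needed for exact reconstruction is $\rho^{-2\kappa\pm O(1)}n^{o(1)}$, where
$$\kappa=\log_2\left(2+\frac{\ln\min\{n,1/\rho\}}{\ln\big(q^{-1}\ln(e/\rho)\big)}\right).$$
In particular, for constant $q$ and $n\ge1/\rho$ the cost is superpolynomial in $1/\rho$: every algorithm needs $\rho^{-(2-o(1))\log_2\ln(1/\rho)}$ traces. When $\rho=n^{-c}$ for a constant $c>0$, polynomially many traces suffice if and only if $q$ is polynomially small. Our bounds concern the number of traces, not the running time.

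## I. INTRODUCTION

Suppose that a binary string $t$ of length $n$ is transmitted $m$ times, and that in each transmission bits are inserted and deleted with probability $q$ and flipped with probability $p$. Put $\rho=1-2p$, the correlation between a bit and its received copy. When $\rho$ is small, each received string, or *trace*, looks almost like pure noise. How fast must $m$ grow as $\rho\to0$ if we are to recover $t$?

For some channels the answer is known. If there are only flips, a majority vote in each position succeeds with $O(\rho^{-2}\log n)$ traces. If each copy also undergoes one unknown cyclic shift, we have a version of multi-reference alignment. There, with Gaussian noise, the sample complexity for generic signals grows as the inverse cube of the signal-to-noise ratio [15], which corresponds to $\rho^{-6}$. One might expect insertions and deletions to give some other fixed power of $1/\rho$.

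Reconstruction from random traces was introduced by Batu et al. [2] for deletions. Kannan and McGregor added insertions and flips, and proved the following.

*Theorem 1.1 ([11]):* Fix $p<1/2$. If $q=O(1/\log^2n)$, then all but an arbitrarily small fraction of strings $t$ can be reconstructed with high probability from $O(\log n)$ traces.

Viswanathan and Swaminathan [18] extended this to $q=O(1/\log n)$. For constant rates and no flips, Holden et al. [9] reconstruct a random string from $\exp(O(\log^{1/3}n))$ traces. Rubinstein [16] lowered the exponent $1/3$ to $1/5+o(1)$, and Chase [5] showed that $\tilde\Omega(\log^{5/2}n)$ deletion traces are necessary. For arbitrary strings and constant deletion probability, quasipolynomially many traces suffice [4], [13] and $n^{\Omega(\log\log n)}$ are necessary [14]. None of these results lets $p$ tend to $1/2$. The mean-based algorithms of [8], [12] do extend to that regime, where they use $\rho^{-2}\exp(O(n^{1/3}))$ traces.

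We determine the dependence on $\rho$. Let $m^*$ be the number of traces needed for a uniformly random $t$, and let
$$\lambda=\ln\frac e\rho,\qquad \kappa=\log_2\left(2+\frac{\ln\min\{n,1/\rho\}}{\ln(\lambda/q)}\right).$$
Theorems 3.1 and 4.1 show that there is an absolute constant $C$ such that, for all large $n$, all $0\le p<1/2$ and all $0<q\le1/2$,
$$\rho^{-2\kappa+C}\ \le\ m^*\ \le\ \rho^{-2\kappa-C}\exp\big(C(\ln n)^{0.9}\big).\tag{1}$$
The lower bound applies to every algorithm. Both bounds also hold for deletions without insertions, and for insertions without deletions. Here are three consequences, in which $c>0$ is a constant.

1) Let $q$ be constant, $n\ge1/\rho$ and $\rho\to0$. Then $\kappa=\log_2\ln(1/\rho)-\log_2\ln\ln(1/\rho)+O(1)$, so no fixed power of $1/\rho$ suffices. If also $\rho\le\exp(-(\ln n)^{0.9})$, then (1) gives the exponent of $1/\rho$ up to an additive constant.
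2) If $q$ is constant and $\rho=n^{-c/\log_2\ln n}$, then $m^*=n^{2c+o(1)}$.
3) If $\rho=n^{-c}$, then $m^*$ is polynomial in $n$ if and only if $q\le n^{-\Omega(1)}$. At the rate $q=1/\ln^2n$ of Theorem 1.1, we get $m^*=n^{(2c+o(1))\log_2\ln n}$.

The reason for the exponent is as follows. Flips multiply the mean of a product of $k$ received bits by $\rho^k$, so estimating that mean costs a factor $\rho^{-2k}$. An anchor in the sense of [11], found by matching against a known part of $t$, locates us only to within a power of $1/\rho$. We show that each further bit in the product replaces this uncertainty by roughly its square root. After $\kappa$ bits the uncertainty is small enough to read $t$. The lower bound shows that there is no faster way down.

Several ingredients come from earlier work. Our matching test is a form of the block test of [9]. The generating functions, and the use of the Borwein–Erdélyi inequality [3], follow [8], [12]. Recovering one bit at a time through a convex relaxation goes back to [10]. The idea of repeatedly squaring the scale around the first unknown bit is due to Burudgunte, Valiant and Wang [4]. Their step handles arbitrary strings and triples the number of bits in the statistic, whereas ours uses the randomness of $t$ to add just one. In the lower bound, expanding a divergence in moments is standard in multi-reference alignment [1]. Lower bounds for statistics of consecutive trace bits appear in [6], [7], the latter by a counting argument. We must handle bits at all mutual distances.

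**Note:** For fixed $p$, the factor $\exp(C(\ln n)^{0.9})$ in (1) is larger than the bounds for random strings quoted above. We have not optimized it, since our subject is the dependence on $\rho$.

## II. PROBLEM AND DEFINITIONS

Bits take the values $\pm1$, and $t[a,b]$ denotes $t_a\cdots t_b$. We use the channel of [11], allowing the two rates $q_1,q_2\in[0,1/2]$ to differ, and we put $q=\max\{q_1,q_2\}>0$. The channel treats $t_1,\dots,t_n$ in order and independently. For each $t_a$ it first outputs $l$ uniform bits, where $l$ takes each value $l\ge0$ with probability $(1-q_2)q_2^l$. It then deletes $t_a$ with probability $q_1$. Otherwise it outputs a *copy* of $t_a$, flipped with probability $p$.

The *pattern* of a transmission records which bits were inserted and deleted. Given $t$ and the pattern, the received bits are independent. A copy of $t_a$ has mean $\rho t_a$, and an inserted bit has mean $0$.

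*Definition 2.1:* $m^*$ is the least $m$ for which some algorithm, knowing $n,p,q_1,q_2$, recovers a uniformly random $t$ from $m$ traces with probability at least $1/2$.

Define
$$\phi(z)=\big(q_1+(1-q_1)z\big)\frac{1-q_2}{1-q_2z},\qquad \psi(z)=(1-q_1)z\,\frac{1-q_2}{1-q_2z}.$$
Then $\phi$ is the generating function of the number of bits output for one transmitted bit. Its mean $\mu=\phi'(1)$ lies in $[1/2,2]$. Also $\phi(1/2)\le3/4$ and $\phi(3/2)\le3$. For $h\ge1$,
$$[z^s]\,\psi(z)\phi(z)^{h-1}\tag{2}$$
is the probability that $t_{a+h}$ survives and that its copy is the $s$th bit output after the channel has finished with $t_a$.

All implied constants are absolute.

## III. RECONSTRUCTING ALMOST ALL TRANSMITTED STRINGS

In this section we prove the upper bound. Assume that $n$ is large and put
$$\Lambda=\ln(1/\rho)+(\ln n)^{0.9}.$$
A quantity is *negligible* if it is $\exp(-\Omega(\Lambda^{1.15}))$. Since $\ln n\le\Lambda^{1.12}$, it remains negligible when multiplied by $n^{O(1)}e^{O(\Lambda\ln\Lambda)}$. "Almost all" will mean all but a negligible fraction. Here $q$ serves only as an upper bound on $q_1$ and $q_2$, so we raise it to $e^{-\Lambda}$ if it is smaller.

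We work with the scales
$$\ell_1=\frac{\Lambda^2}{8q},\quad \ell_{k+1}=\frac{\ell_k^2}{8q\Lambda^{1.7}},\quad \theta_k=\frac1{\sqrt{8q\ell_k}},\quad D_k=\Lambda^{0.9}\ell_k,\quad \sigma_k=\Lambda^{-0.25}\ell_k .$$
They satisfy $\theta_1=1/\Lambda$, $\;\sigma_k\theta_{k+1}=\Lambda^{0.6}$, $\;D_k/\sigma_k=\Lambda^{1.15}$, $\;\ell_{k+1}\ge\ell_k^{1.1}$, and
$$\frac{\ell_{k+1}}{\ell_k}=\left(\frac{\Lambda^{0.3}}{64q^2}\right)^{2^{k-1}}\ge\max\left\{\frac{\Lambda^{0.3}}{16},\ \Big(\frac\Lambda q\Big)^{2^{k-3}}\right\}.\tag{3}$$
Let $A_k$ be the arc $\{e^{-1/\ell_k+i\theta}:|\theta|\le\theta_k\}$.

*Lemma 3.1 (The arcs pass through the channel):* Every $\zeta\in A_k$ equals $\phi(z)$ for some $z$ with $|z|\le1-1/(32\ell_k)$ and $|\psi(z)|\ge1/12$.

*Proof:* The Möbius map $\phi$ takes the closed unit disc onto the disc $\Omega$ with diameter $[\beta-1,1]$, where $\beta=1+\phi(-1)\in[0,\min\{1,4q\}]$. Write $\zeta=re^{i\theta}$. Then
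$$(1-\beta/2)^2-|\zeta-\beta/2|^2=(1-r)(1+r-\beta)-\beta r(1-\cos\theta)\ge r(1-r-2q\theta^2)\ge\frac1{8\ell_k}.$$
So $\zeta$ lies in $\Omega$, at distance at least $1/(16\ell_k)$ from the boundary. Since $|\phi'|\le2$ on the unit disc, its preimage $z$ has $1-|z|\ge1/(32\ell_k)$. Finally, $|\zeta|>3/4\ge\phi(1/2)$ forces $|z|>1/2$, which gives $|\psi(z)|\ge1/12$. ∎

We need two properties of a random string. The first is that every frequency is present in some window at every scale.

*Lemma 3.2 (No frequency is missing):* Almost all $t$ have the following property. For all $k$ and $d$ with $4D_k<d\le n$, and all real $\theta$, there is an integer $u\in[d-3D_k,d-2D_k]$ such that
$$\Bigg|\sum_{d-4D_k\le b\le d-D_k}e^{-(b-u)^2/2\sigma_k^2}\,t_b\,e^{-i\theta b}\Bigg|\ge1 .$$

*Proof:* Fix $k,d,\theta$. These sums are the entries of a vector $Xt$, where the matrix $X$ has one row for each $u$. It has $\|X\|_F^2=\Omega(D_k\sigma_k)$. Its absolute row and column sums are $O(\sigma_k)$, so $\|X\|=O(\sigma_k)$.

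By [17, Theorem 2.1], a real matrix $X$ and a uniform sign vector $t$ satisfy
$$\Pr\big[\|Xt\|\le\|X\|_F/2\big]\le2\exp\big(-\Omega(\|X\|_F^2/\|X\|^2)\big).$$
The same holds for complex $X$, by stacking real and imaginary parts. Hence, except with probability $2\exp(-\Omega(\Lambda^{1.15}))$, some entry has modulus $\Omega(\sqrt{\sigma_k})$, which exceeds $2$.

Each entry is $n^2$-Lipschitz in $\theta$. A union bound over $k$, $d$ and a grid of spacing $n^{-2}$ in $[0,2\pi]$ completes the proof. ∎

The second property provides coarse anchors. Let $R=\lceil\Lambda^2/\rho^2\rceil$, let $B$ be the least odd integer that is at least $R\Lambda^2$, and let $w=RB$. For a trace $y$, let $a(j)$ be the number of transmitted bits that the channel has finished with once it has output $y_j$.

*Lemma 3.3 (Coarse anchors):* For each integer $v\in[w,n-w]$ there is a stopping time $\tau_v$ for $y$, constructed from $t[v-w+1,v]$, with the following property. For almost all $t$ and every such $v$, except with negligible probability, $\tau_v<\infty$ and $|a(\tau_v)-v|\le w$.

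*Proof:* Cut $t[v-w+1,v+B]$ into $R+1$ blocks of length $B$, and let $\epsilon_l$ be the sign of the sum of block $l$. Put $w'=\lfloor\mu w\rfloor$. For $j\ge w'$, cut $y[j-w'+1,j]$ into $R$ pieces, with piece $l$ ending at offset $\lfloor l\mu B\rfloor$. Let $Y_l$ be the sum of piece $l$. The *score* of $j$ is $\sum_{l\le R}\epsilon_lY_l$. Let $\tau_v$ be the first $j$ whose score is at least $\rho R\sqrt B/16$.

Let $t$ be uniformly random. Given the pattern, if $a(j)<v-w$ then $y_1,\dots,y_j$ are uniform and independent of the $\epsilon_l$. By Hoeffding's inequality, the score of $j$ reaches the threshold with probability $\exp(-\Omega(\rho^2R))=\exp(-\Omega(\Lambda^2))$. The expected length of $y$ is at most $2n$, so stopping too early has negligible probability.

By Bernstein's inequality, the pattern has the following two properties, except with negligible probability.

1) For each $h\le w+B$, the $h$ bits after position $v-w$ produce $\mu h\pm B/100$ received bits.
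2) At least $B/3$ bits of each block survive.

Fix such a pattern. Let $j$ be $w'$ plus the number of bits produced by $t[1,v-w]$. Then $a(j)\le v+B$. Piece $l$ contains copies only from blocks $l-1,l,l+1$, and at least $B/4$ copies from block $l$.

We have $\mathbb E[\epsilon_lt_a]\ge1/(2\sqrt B)$ for $a$ in block $l$, and $\mathbb E[\epsilon_lt_a]=0$ for other $a$. So $\mathbb E[\epsilon_lY_l]\ge\rho\sqrt B/8$. Each term $\epsilon_lY_l$ has subgaussian norm $O(\sqrt B)$, and terms whose indices agree modulo $3$ are independent. The score of $j$ therefore misses the threshold with probability $\exp(-\Omega(\rho^2R))$.

Markov's inequality over $t$ and a union bound over $v$ finish the proof. ∎

From now on, $t$ is a fixed string with the properties in Lemmas 3.2 and 3.3. Suppose that we know $t[1,d-1]$ and want $t_d$. Let $K$ be the least $k$ such that
$$d\le4D_k\qquad\text{or}\qquad\theta_k\le1/(10w).$$
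One of these conditions holds at $k+1$ as soon as $\ell_{k+1}/\ell_k\ge\min\{n,100w^2\}$. We have $\ln w=O(\ln(1/\rho)+\ln\Lambda)$ and $\Lambda\ge\lambda$, so (3) gives $K\le\kappa+O(1)$. (If we raised $q$, it gives $K=O(1)$.) The minimality of $K$ and the bound $q\ge e^{-\Lambda}$ give $\ell_K=e^{O(\Lambda)}$. Since $\ell_{k+1}\ge\ell_k^{1.1}$, we conclude that
$$K\le\kappa+O(1),\qquad K=O(\ln\Lambda),\qquad \ell_1\cdots\ell_K=e^{O(\Lambda)}.\tag{4}$$

For $k\le K$ and numbers $\zeta_l$ with $|\zeta_l|=e^{-1/\ell_l}$, define a sum over the chains that start at $a\in[1,n]$ and reach the unknown part of $t$:
$$h_k(a)=\sum_{\substack{a=a_k<\dots<a_1\le n\\ a_1\ge d}}t_{a_1}\cdots t_{a_k}\prod_{l<k}\zeta_l^{\,a_l-a_{l+1}}.$$
Set $h_k(a)=0$ for other $a$, and put
$$\Phi_k(\zeta_1,\dots,\zeta_k)=\sum_ah_k(a)\zeta_k^{\,a-d},\qquad f_k(b)=\sum_{a>b}h_k(a)\zeta_k^{\,a-b}.$$
Thus $\Phi_1(\zeta)=\sum_{a\ge d}t_a\zeta^{a-d}$, and $h_{k+1}(b)=t_bf_k(b)$.

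*Lemma 3.4 (Factorization):* We have $|h_k(a)|\le e^{O(\Lambda)}$ and $|\Phi_k|\le ne^{O(\Lambda)}$. For $0\le b\le d-D_k$, the difference $f_k(b)-\zeta_k^{\,d-b}\Phi_k$ is negligible.

*Proof:* This is immediate for $k=1$, so let $k\ge2$. The gaps of a chain counted by $h_k(a)$ add up to at least $(d-a)_+$. Use half of each damping factor to exploit this, and the other half to sum over the gaps. By (4),
$$|h_k(a)|\le\Big(\prod_{l<k}2\ell_l\Big)e^{-(d-a)_+/2\ell_{k-1}}\le e^{O(\Lambda)}e^{-(d-a)_+/2\ell_{k-1}}.$$
As $\ell_k\ge2\ell_{k-1}$, each term of $\Phi_k$ has modulus at most $e^{O(\Lambda)}$.

The difference in the statement is $-\sum_{a\le b}h_k(a)\zeta_k^{\,a-b}$. Each of its terms has modulus at most $e^{O(\Lambda)}e^{-D_k/2\ell_{k-1}}$, and $D_k/\ell_{k-1}\ge\Lambda^{1.2}/16$ by (3). ∎

*Definition 3.1:* A quantity is *measured at cost $c$* if there is a function $Z$ of one trace, constructed from $t[1,d-1]$ and the channel parameters, such that $|Z|\le c$ and $\mathbb EZ$ differs negligibly from the quantity.

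We first measure $\Phi_K$ and then descend to $\Phi_1$. The error bounds are uniform in the $\zeta_l$. There are $O(\ln\Lambda)$ steps, which together multiply an error by $e^{O(\Lambda)}$, so errors stay negligible throughout.

*Lemma 3.5 (The top scale):* If $\zeta_l\in A_l$ for all $l\le K$, then $\Phi_K(\zeta_1,\dots,\zeta_K)$ is measured at cost $\rho^{-K}e^{O(\Lambda)}$.

*Proof:* Write $\zeta_l=\phi(z_l)$ as in Lemma 3.1. With $j_{K+1}=0$, define
$$S(y)=\rho^{-K}\sum_{1\le j_K<\dots<j_1\le|y|}\ \prod_{l=1}^K\frac{\zeta_l}{\psi(z_l)}\,y_{j_l}\,z_l^{\,j_l-j_{l+1}}.$$
Summing geometric series gives $|S|\le\rho^{-K}\prod_l(384\,\ell_l)=\rho^{-K}e^{O(\Lambda)}$.

Suppose that $y$ is a trace of $t[b+1,n]$. By (2), with $a_{K+1}=b$,
$$\mathbb ES=\sum_{b<a_K<\dots<a_1\le n}\ \prod_{l=1}^Kt_{a_l}\zeta_l^{\,a_l-a_{l+1}}=f_K(b)+F(b).$$
Here $F(b)$ collects the chains with $a_1<d$. It is known, and $|F(b)|\le\ell_1\cdots\ell_K$.

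If $d\le4D_K$, take $Z=(S(y)-F(0))/\zeta_K^d$. This works because $f_K(0)=\zeta_K^d\Phi_K$ and $|\zeta_K^d|\ge e^{-4\Lambda^{0.9}}$.

Otherwise $D_K\ge\ell_K\ge1/\theta_K\ge10w$. Put $v=d-\lceil D_K\rceil-w$, so that $w\le v<d-w$. For $|b-v|\le w$, let $\alpha(b)$ be the probability that $\tau_v<\infty$ and $a(\tau_v)=b$. These probabilities are determined by the known prefix, and their sum is negligibly less than $1$.

The number of insertions is memoryless. So, given $a(\tau_v)=b$, the part of $y$ after $\tau_v$ is a fresh trace of $t[b+1,n]$. Apply $S$ to that part, taking the value $0$ if $\tau_v=\infty$. By Lemma 3.4, the mean is negligibly different from
$$\Phi_K\sum_b\alpha(b)\zeta_K^{\,d-b}+\sum_b\alpha(b)F(b).$$
Each $\zeta_K^{\,d-b}$ has modulus at least $e^{-2\Lambda^{0.9}}$, and its argument is within $w\theta_K\le1/10$ of that of $\zeta_K^{\,d-v}$. The coefficient of $\Phi_K$ therefore has modulus at least $e^{-2\Lambda^{0.9}}/2$. Subtract the second sum and divide by this coefficient. ∎

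The next lemma is the main step. It removes one bit from the product and passes to the next smaller scale, at almost no cost.

*Lemma 3.6 (One bit per scale):* Let $k<K$ and fix $\zeta_l\in A_l$ for $l\le k$. If $\Phi_{k+1}(\zeta_1,\dots,\zeta_k,\eta)$ is measured at cost $c$ for every $\eta\in A_{k+1}$, then $\Phi_k(\zeta_1,\dots,\zeta_k)$ is measured at cost $e^{4\Lambda^{0.9}}c$.

*Proof:* Write $\ell,D,\sigma$ for $\ell_k,D_k,\sigma_k$, and let $\zeta_k=e^{-1/\ell+i\theta}$. Since $k<K$, we have $d>4D$. Take the least $u$ given by Lemma 3.2. Let $I$ be the set of integers in $[d-4D,d-D]$, and put
$$G(b)=e^{-(b-u)^2/2\sigma^2},\qquad W(b)=G(b)e^{(d-b)/\ell},\qquad\Gamma=\sum_{b\in I}G(b)\,t_b\,e^{i\theta(d-b)}.$$
The number $\Gamma$ is known, and $|\Gamma|\ge1$.

For $b\in I$, Lemma 3.4 shows that $W(b)h_{k+1}(b)$ is negligibly different from $G(b)t_be^{i\theta(d-b)}\Phi_k$. For $b\notin I$ we have $|b-u|\ge D$ and $d-b\le4|b-u|$, so $W(b)\le\exp(-\Lambda^{2.3}/4)$. Hence
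$$\sum_bW(b)h_{k+1}(b)=\Gamma\,\Phi_k+\text{negligible}.\tag{5}$$

Put $\gamma=1/\ell_k-1/\ell_{k+1}$ and $V(\omega)=\sum_{b\in\mathbb Z}G(b)e^{(\gamma+i\omega)(d-b)}$. By Fourier inversion, the left side of (5) equals
$$\frac1{2\pi}\int_{-\pi}^{\pi}V(\omega)\,\Phi_{k+1}\big(\zeta_1,\dots,\zeta_k,e^{-1/\ell_{k+1}+i\omega}\big)\,d\omega .\tag{6}$$
Poisson summation gives
$$|V(\omega)|\le e^{\gamma(d-u)+\gamma^2\sigma^2/2}\,\sqrt{2\pi}\,\sigma\sum_{j\in\mathbb Z}e^{-\sigma^2(\omega+2\pi j)^2/2}.$$
The first factor is at most $e^{4\Lambda^{0.9}}$, and therefore so is $\frac1{2\pi}\int|V|$.

Since $\sigma\theta_{k+1}=\Lambda^{0.6}$ and $|\Phi_{k+1}|\le ne^{O(\Lambda)}$, the range $|\omega|>\theta_{k+1}$ contributes negligibly to (6). On the remaining range, the last argument of $\Phi_{k+1}$ lies in $A_{k+1}$. Replace $\Phi_{k+1}$ there by the function that measures it, and divide by $\Gamma$. ∎

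By (4) and the last two lemmas, for each $\zeta\in A_1$ some function $Z_\zeta$ measures $\Phi_1(\zeta)$ at cost $\rho^{-K}e^{O(\Lambda)}$. It remains to extract $t_d$.

Borwein and Erdélyi [3, Corollary 3.2] proved that there is an absolute constant $C_0$ with the following property. If a polynomial has constant term $1$ and all coefficients of modulus at most $1$, then its maximum modulus on $\{e^{i\theta}:|\theta|\le\delta\}$ is at least $e^{-C_0/\delta}$, for every $0<\delta\le\pi$.

Let $\mathcal P$ be the convex set of polynomials of degree at most $n$ with constant term $1$ and coefficients in $[-1,1]$. Applying this bound to $P(e^{-1/\ell_1}z)$ shows that every $P\in\mathcal P$ has supremum norm at least $e^{-C_0\Lambda}$ on $A_1$. By the Hahn–Banach theorem, there is a complex measure $\nu$ on $A_1$, of total variation at most $e^{C_0\Lambda}$, such that
$$\operatorname{Re}\int P\,d\nu\ge1\qquad\text{for all }P\in\mathcal P.$$

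Now $t_d\Phi_1\in\mathcal P$. So the statistic $Z=\operatorname{Re}\int Z_\zeta\,d\nu(\zeta)$ satisfies
$$t_d\,\mathbb EZ\ge1/2,\qquad|Z|\le\rho^{-K}e^{O(\Lambda)}.$$
For $d=1,\dots,n$ in turn, the algorithm outputs the sign of the average of $Z$ over all the traces. Consider the $n$ statistics built from the true prefixes. By Hoeffding's inequality, $\rho^{-2K}e^{O(\Lambda)}$ traces make all their signs correct with probability at least $1-1/n$. In that event the algorithm outputs $t$. Together with (4), this gives the upper bound in (1).

*Theorem 3.1:* There is an absolute constant $C$ such that the following holds for all large $n$, all $0\le p<1/2$ and all $0<q\le1/2$. An algorithm that knows $n$ and the channel reconstructs each string $t$, outside a fraction $n^{-\omega(1)}$ of all strings, with probability at least $1-1/n$ from at most $\rho^{-2\kappa-C}\exp(C(\ln n)^{0.9})$ traces.

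## IV. A LOWER BOUND FOR ALMOST ALL TRANSMITTED STRINGS

We will divide the strings into few classes, in such a way that strings in the same class have nearly the same trace distribution. The parameters of Section III are no longer in use.

We may assume that $\kappa$ exceeds a large constant. Then $\lambda$ is large, and $o(\cdot)$ will refer to $\lambda\to\infty$. Put
$$T=\min\{n,\lfloor\rho^{-1/2}\rfloor\},\qquad D=\lceil\lambda^2\rceil,\qquad L=(\lambda/q)^{12}.$$
Let $k_0$ be the largest integer with $L^{12\cdot2^{k_0}}\le T$. Then
$$k_0=\kappa-O(1),\qquad1\le k_0=O(\ln\lambda),\qquad T\ge L.$$

Reveal $t[T+1,n]$ to the algorithm. It can then simulate traces of $t$ from traces of $t[1,T]$, so we may assume that $n=T$.

Let $\pi_N$ be the probability that a trace has length $N$. It does not depend on $t$. Call $N$ *typical* if $T/4\le N\le4T$. The bounds on $\phi(1/2)$ and $\phi(3/2)$ show that the length is atypical with probability $e^{-\Omega(T)}$.

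Describe a length $N$ and a set $J=\{j_1<\dots<j_k\}\subseteq[1,N]$ by the *gap vector* $s=(s_1,\dots,s_{k+1})$. Here $s_i=j_i-j_{i-1}$, with $j_0=0$ and $j_{k+1}=N+1$. We call $k$ the *order* of $s$, and we call $s$ typical if $N$ is typical.

For $h\ge1$, let $g_i(h)=[z^{s_i}]\,\chi(z)\phi(z)^{h-1}$, where $\chi=\psi$ for $i\le k$ and $\chi(z)=z$ for $i=k+1$. Put $g_i(h)=0$ for $h\le0$. With $a_0=0$ and $a_{k+1}=T+1$, define
$$M_t(s)=\sum_{1\le a_1<\dots<a_k\le T}t_{a_1}\cdots t_{a_k}\prod_{i=1}^{k+1}g_i(a_i-a_{i-1}).\tag{7}$$
By (2), the product of the $g_i$ is the probability that the length is $N$ and that the bits in positions $J$ are the copies of $t_{a_1},\dots,t_{a_k}$. So $|M_t(s)|\le\pi_N$. Moreover, the probability of receiving a given $y$ of length $N$ is
$$P_t(y)=2^{-N}\sum_{J\subseteq[1,N]}\rho^{|J|}M_t(s)\prod_{j\in J}y_j.\tag{8}$$

*Lemma 4.1 (Long gaps are blurred):* Let $g$ be one of the functions $g_i$, and let $s\ge1$ be the corresponding gap.

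1) If $\sigma\ge s$ is an integer and $h>8\sigma$, then $g(h)\le e^{-\sigma}$.
2) On any interval of integers of diameter at most $\sqrt{qs}/D$, the function $g$ is within $e^{-D}$ of a polynomial of degree at most $D$.

*Proof:* Evaluating the generating function at $z=1/2$ gives $g(h)\le2^s(3/4)^{h-1}$. This proves the first part.

For the second, let the interval be $[h_0,h_0+\Delta]$. We may assume that $\Delta\ge1$, so $s\ge D^2$ and $\Delta\le s/8$. If $h_0\le s/8$, evaluating at $z=3/2$ gives $g(h)\le3^{s/4}(2/3)^s\le e^{-D}$ throughout the interval, and we use the zero polynomial.

Otherwise $h_0-1\ge s/16$. Expanding $\phi^{h-h_0}$ in powers of $\phi-1$ gives
$$g(h)=\sum_{j=0}^{\Delta}\binom{h-h_0}{j}c_j,\qquad c_j=[z^s]\,\chi\,\phi^{h_0-1}(\phi-1)^j.$$
On $z=e^{i\omega}$ with $|\omega|\le\pi$, we have $|\chi|\le1$, $\;|\phi-1|\le2|\omega|$, and
$$|\phi|^2\le\frac{1-q_1(1-\cos\omega)}{1+2q_2(1-\cos\omega)}\le e^{-\Omega(q\omega^2)}.$$
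For $j\ge1$, Cauchy's formula therefore gives
$$|c_j|\le\max_\omega\,(2|\omega|)^je^{-\Omega(qs\omega^2)}\le\big(O(j/(qs))\big)^{j/2}.$$
Since $\binom{\Delta}{j}\le(e\Delta/j)^j$, the $j$th term has modulus at most $(O(1/D))^j$. Keep the terms with $j\le D$. ∎

*Definition 4.1 (Sizes and breaks):* The *size* of a gap $s_i$ is the least power of two that is at least $\max\{s_i,D\}$. Let $\sigma_{(1)}\le\dots\le\sigma_{(k+1)}$ be the sizes of the gaps of $s$. For $0\le r\le k$, we say that $s$ *breaks at $r$* if
$$\sigma_{(r+1)}>L^{2r+4}\,\sigma_{(1)}\cdots\sigma_{(r)}.$$
The vector $s$ is *broken* if it breaks at some $r$.

At a break, the blur caused by the longer gaps outweighs all the detail that the shorter gaps can resolve. The next lemma makes this precise.

*Lemma 4.2 (Broken vectors reveal few bits):* The set $\{\pm1\}^T$ can be partitioned into at most $2^{T/2}$ classes with the following property. If $t$ and $t'$ are in the same class, then $|M_t(s)-M_{t'}(s)|\le e^{-D/2}$ for every typical broken $s$ of order at most $2k_0$.

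*Proof:* We define a short list of integers, the *records* of $t$. Two strings will be in the same class when their records agree.

A *cluster type* consists of a label (left, right or free) and $r$ powers of two $\sigma_1,\dots,\sigma_r\in[D,10T]$, where $0\le r\le2k_0$. Its *width* is
$$W=\big\lceil L^{r+1}\sqrt{\sigma_1\cdots\sigma_r}\,\big\rceil.$$
We use only types with $W\le T$.

The *variables* of a type are integers $h_i\in[1,8\sigma_i]$ for $i\le r$ and, for a free type, an integer $a\in[1,T]$. They specify $r+1$ points with successive differences $h_1,\dots,h_r$. The first point is $0$ for a left type and $a$ for a free type. The last point is $T+1$ for a right type.

Cut the range of $h_i$ into intervals of length $\max\{1,\lfloor\sqrt{q\sigma_i}/(2D)\rfloor\}$, and the range of $a$ into intervals of length $W$. The last interval of a range may be shorter. A *box* is a choice of one interval for each variable.

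There is one record for each type, each box, and each monomial of degree at most $(2k_0+1)D$ in every variable. It is the sum, over the box, of the monomial times the product of the bits of $t$ at the specified points. The fixed point $0$ or $T+1$ is omitted from this product, and any other point outside $[1,T]$ contributes a factor $0$.

We count the records. For a given $r$ there are at most $3\lambda^r$ types and at most $\lambda^{3(r+1)}$ monomials. The number of boxes of a type is at most
$$\frac{2T}W\prod_{i\le r}33D\sqrt{\sigma_i/q}\ \le\ 2TL^{-r-1}\big(33D/\sqrt q\big)^r.$$
Each record is an integer of modulus at most $(80T)^{O(k_0^2D)}$, so it can be written with $\lambda^4$ bits. The total number of bits is at most
$$6T\lambda^4\sum_{r\ge0}\left(\frac{33D\lambda^4}{\sqrt q\,L}\right)^{r+1}\le\frac{12T}\lambda\le\frac T2 .$$

Now let $s$ be typical, of order $k\le2k_0$, and suppose that it breaks at $r$. Call its $r$ smallest gaps *short* and the others *long*. There is at least one long gap. The long gaps cut $a_0,\dots,a_{k+1}$ into clusters: a left one, a right one, and some free ones between them. The sizes of the short gaps inside a cluster give it a type.

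Put $U=L^{r+1}\sqrt{\sigma_{(1)}\cdots\sigma_{(r)}}$. Every long gap satisfies
$$s_i>\sigma_{(r+1)}/2>L^2U^2/2.\tag{9}$$
Each of the clusters has width at most $2U$, which is at most $T$ by (9). All intervals used in their boxes have length at most $2U$.

Discard from (7) the terms in which a short gap of size $\sigma_i$ has $a_i-a_{i-1}>8\sigma_i$. By Lemma 4.1, this changes the sum by at most $T^ke^{-D}$. The remaining terms are parametrized by the variables of the clusters, of which there are $k$ in all. We may sum over all values of these variables. Indeed, an assignment that does not give an increasing tuple has $a_i-a_{i-1}\le0$ at some long gap, and so has weight zero.

Fix one box for each cluster. At a short gap, $a_i-a_{i-1}$ is a single variable, and it ranges over an interval of diameter at most $\sqrt{qs_i}/D$. At a long gap, it is an affine function of the variables with coefficients in $\{0,\pm1\}$. It therefore varies by at most $2kU$, which is at most $\sqrt{qs_i}/D$ by (9).

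Lemma 4.1 now lets us replace every $g_i$ by a polynomial of degree at most $D$. This changes each term by at most $2(k+1)e^{-D}$. The product of the polynomials has degree at most $(k+1)D$ in each variable. After we expand it into monomials, the sum over the chosen boxes becomes a linear combination of products of records, with coefficients that do not depend on $t$.

There are at most $(80T)^k$ assignments in all. So $M_t(s)$ is within $e^{-D+O(\lambda\ln\lambda)}\le\frac12e^{-D/2}$ of a function of the records. ∎

*Lemma 4.3 (Unbroken vectors have high order and are rare):* A typical unbroken gap vector has order at least $k_0$. For $k\ge k_0$, there are at most $(k+1)^{k_0}\,T\,(5T)^{k+1-k_0}$ such vectors of order $k$.

*Proof:* Let $e_r=\log_L(\sigma_{(1)}\cdots\sigma_{(r)})$. If there is no break, then $e_0=0$ and $e_{r+1}\le2e_r+2r+4$. By induction $e_r\le6\cdot2^r-2r-6$. In particular, the $r$th smallest gap is at most $L^{6\cdot2^r}$.

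If $k<k_0$, every gap is at most $\sqrt T$. Then $N+1\le k_0\sqrt T<T/4$, so the vector is not typical.

If $k\ge k_0$, there are at most $(k+1)^{k_0}$ ways to choose, in order, the places of the $k_0$ smallest gaps. There are at most $\prod_{r=1}^{k_0}L^{6\cdot2^r}\le T$ ways to choose their values. Each other gap has at most $5T$ possible values. ∎

Let $t$ and $t'$ be in the same class, and consider the squared Hellinger distance
$$H^2=\sum_y\Big(\sqrt{P_t(y)}-\sqrt{P_{t'}(y)}\Big)^2.$$
If $y$ has typical length $N$, then $P_t(y)\ge\pi_N2^{-N}(1-\rho)^N\ge\pi_N2^{-N}/2$. Bound each such summand by $(P_t(y)-P_{t'}(y))^2/P_t(y)$, and apply Parseval's identity to (8). Since $|M_t(s)-M_{t'}(s)|\le2\pi_N$, we obtain
$$H^2\le e^{-\Omega(T)}+4\sum_{s\text{ typical}}\rho^{2k}\,|M_t(s)-M_{t'}(s)|,$$
where $k$ is the order of $s$. We split this sum into three parts.

1) There are $e^{O(\lambda\ln\lambda)}$ broken vectors of order at most $2k_0$. By Lemma 4.2 they contribute $e^{-\Omega(\lambda^2)}=o(\rho^{2k_0})$.

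2) By Lemma 4.3, the unbroken vectors of order at most $2k_0$ contribute at most
$$10\,(2k_0+1)^{k_0}\,T^2\rho^{2k_0}\sum_{j\ge0}(5T\rho^2)^j=o(\rho^{2k_0-2}).$$
Here we used $T^2\le1/\rho$ and $(2k_0+1)^{k_0}=\rho^{-o(1)}$.

3) The vectors of order greater than $2k_0$ contribute at most
$$\sum_N2\pi_N\sum_{k>2k_0}(4T\rho^2)^k=O(\rho^{2k_0+1}).$$

Since $T\ge\lambda^{12}$, the term $e^{-\Omega(T)}$ is also $o(\rho^{2k_0})$. Hence $H^2\le\rho^{2k_0-2}$.

If $m\le\rho^{-2k_0+4}$, the distributions of $m$ traces of $t$ and of $t'$ have total variation distance at most $\sqrt{mH^2}\le\rho$. Choose a representative of each class. Replacing the traces of $t$ by traces of its representative changes the probability that an algorithm outputs $t$ by at most $\rho$. After this replacement, the probabilities of success sum to at most $1$ over each class.

The average probability of success is therefore at most $2^{-T/2}+\rho\le2\rho$. Recalling that $k_0=\kappa-O(1)$, we arrive at the lower bound.

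*Theorem 4.1:* There is an absolute constant $C$ such that the following holds for all $n$, all $0\le p<1/2$ and all $0<q\le1/2$ with $\kappa>C/2$. Any algorithm that uses at most $\rho^{-2\kappa+C}$ traces reconstructs a uniformly random $t$ with probability at most $2\rho<1/2$.

When $\kappa\le C/2$, the left side of (1) is at most $1$. So (1) holds in that case as well.

## V. CONCLUSION AND FUTURE WORK

For a random string, neither flips alone nor insertions and deletions alone force a superpolynomial number of traces when $\rho$ is polynomially small and $q$ is constant. Together they do. The number of traces is governed by how many square roots it takes to reduce the uncertainty in position, each of which costs a factor of $\rho^{-2}$.

Three questions remain. Firstly, the additive constant in the exponent of (1) matters when $q$ is a power of $\rho$, and it would be interesting to find the exact exponent there. Secondly, the factor $\exp(C(\ln n)^{0.9})$ should be reduced, so that one bound is sharp both for fixed $p$ and for $p$ near $1/2$. Finally, Theorem 4.1 also bounds the cost for arbitrary strings from below, but our algorithm relies on the randomness of $t$. We do not know how much larger the exponent is in the worst case.
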